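# A short proof of ultimate boundedness for model-based reinforcement learning in differential graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamalapurkar, Klotz, Walters, and Dixon showed that an actor-critic-identifier controller keeps the formation errors of a network of uncertain nonlinear agents ultimately bounded, and brings the policies to a neighborhood of a feedback-Nash equilibrium. This paper gives a short, self-contained proof of their theorem. The Bellman error is written with two regressors, which makes the nonlinear coupling between the actor and the critic skew-symmetric. No expansion of the Bellman error around the Hamilton-Jacobi equations is then needed. As in the original, the result is local and requires an equilibrium with continuously differentiable value functions, matching and rank conditions, and gain conditions. Constants that the original leaves unspecified are defined, and one misprinted constant is corrected.

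## I. Introduction

Actor-critic methods approximate optimal feedback policies while the plant is running, so learning and stability have to be analyzed together. In [3], a Lyapunov-based analysis is made possible by adding a compensation term to the actor update law. Graphical games with linear agents are treated in [4]. In [1], a concurrent learning identifier (cf. [5]) and Bellman error (BE) extrapolation are used to treat formation tracking for nonlinear agents with unknown drift. The main result, [1, Theorem 2], is the subject of this paper.

The proof in [1] subtracts the coupled Hamilton-Jacobi (HJ) equations from the BEs and expands each difference into eight terms. The expansion is inserted in a Lyapunov derivative together with an actor law that is nonlinear in the weights, and the ensuing calculation is deferred to [2]. The argument also calls on a separate analysis of the identifier, an HJ characterization of the equilibrium, a lemma on tracking value functions from [9], and a general ultimate boundedness theorem. The same expansion of the BE underlies the analyses of $N$-player games in [6], of tracking in [7], and, recently, of safe control in [8].

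The contribution of this paper is a proof that needs neither the expansion nor those four auxiliary results. It rests on writing the BE as
$$\hat\delta=\omega^T\hat W_c+\phi^T\hat W_a+Q,$$
where the control cost is regarded as the product of the actor weights with a second regressor $\phi$. Two facts can be read off this form.

1. The actor error enters the critic through the negative transpose of the matrix in the actor's compensation term. That coupling therefore does no work.
2. Replacing the two displayed weights by the ideal weights leaves a function that is affine in the estimates.

One inner product and Young's inequality then give the Lyapunov estimate. Under the assumptions, gain conditions, and initial conditions of [1], read as in Remark 1, this yields the ultimate bound of [1] with its residual halved. It also yields an exponential rate for the learning errors.

The controller, the Lyapunov function, and the weights used in Young's inequality are those of [1]. The compensation term was designed to produce a cancellation, an idea that goes back to [3]. Skew-symmetric error systems are classical in adaptive control [11], and the closing level-set argument is standard [10, Section 4.8]. Only the two-regressor route to the estimate is offered as new. Sections II–VII restate the setting of [1], and Section VIII contains the proof.

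## II. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or the induced norm, and $\|\cdot\|_F$ denotes the Frobenius norm. Gradients are row vectors. For a set $\mathcal S$ of agents, $y_{\mathcal S}$ stacks the vectors $y_j$, $j\in\mathcal S$. A class $\mathcal K$ function is continuous, strictly increasing, and zero at zero. All scalar gains are positive constants.

## III. Graph Theory Preliminaries

The network has agents $1,\dots,N$ and a leader $0$. The weight $a_{ij}$ is positive if agent $i$ receives information from node $j\ne i$, and is zero otherwise. Every agent is reachable from the leader by a directed path. The set $\mathcal S_i$ consists of $i$ and all agents from which $i$ is reachable, so $\mathcal S_j\subseteq\mathcal S_i$ for $j\in\mathcal S_i$.

With $y_0=0$, the linear map $y_{\mathcal S_i}\mapsto\big(\sum_k a_{jk}(y_j-y_k)\big)_{j\in\mathcal S_i}$ is invertible. Indeed, on its kernel each $y_j$ is a weighted mean of its neighbors' values. The extreme values of each coordinate therefore propagate back to the leader and equal zero.

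## IV. Problem Formulation

The states $x_i\in\mathbb R^n$ obey
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f_0(x_0),\tag{1}$$
with locally Lipschitz $f_i$ and $g_i$. Set $g_0=0$.

**Assumption 1.** The leader trajectory is bounded.

The desired motion is $x_i=x_0+x_{di0}$, with constant offsets $x_{di0}$ and $x_{d00}=0$. Let $x_{dij}\triangleq x_{di0}-x_{dj0}$ and
$$e_i\triangleq\sum_{j=0}^N a_{ij}(x_i-x_j-x_{dij}),\qquad \mathcal E_i\triangleq(e_{\mathcal S_i},x_i).\tag{2}$$
By Section III, both $\mathcal E_i$ and $(e_{\mathcal S_i},x_0)$ are affine coordinates for $(x_{\mathcal S_i},x_0)$. The relative steady-state inputs and the control errors are
$$\begin{aligned}u_{ij}&\triangleq g_i^+(x_j+x_{dij})\big(f_j(x_j)+g_j(x_j)u_j-f_i(x_j+x_{dij})\big),\\ \mu_i&\triangleq\sum_{j=0}^N a_{ij}(u_i-u_{ij}),\end{aligned}\tag{3}$$
where $g_i^+$ is the pseudoinverse. Stacking (3) gives
$$\mu_{\mathcal S_i}=\mathscr L_{gi}(\mathcal E_i)u_{\mathcal S_i}-F_i(\mathcal E_i).\tag{4}$$

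**Assumption 2.** Each $g_i(x)$ has full rank. Along the desired motion, $f_i(x_i)+g_i(x_i)u_{ij}=\dot x_j$ whenever $a_{ij}>0$.

**Assumption 3.** The matrices $\mathscr L_{gi}$ are invertible.

Solving (4) for the inputs turns (1) into
$$\dot{\mathcal E}_i=\mathbf F_i(\mathcal E_i)+\mathbf G_i(\mathcal E_i)\mu_{\mathcal S_i}.\tag{5}$$
The functions in (4) and (5) are continuous. Moreover, $F_i$ and $\mathbf F_i$ are linear in the drifts $f_j$, while $\mathscr L_{gi}$ and $\mathbf G_i$ do not involve the drifts.

Agent $i$ has the cost $\int_0^\infty\big(Q_i(e_i)+\mu_i^TR_i\mu_i\big)\,dt$, where $Q_i$ is continuous and positive definite and $R_i$ is symmetric positive definite. Admissibility has its usual meaning: the policies $\mu_i(\mathcal E_i)$ are continuous, vanish when $e_{\mathcal S_i}=0$, and generate unique trajectories of finite cost. A feedback-Nash equilibrium is an admissible tuple from which no agent gains by deviating alone.

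As in [1], it is assumed throughout that an equilibrium $\{\mu_i^*\}$ exists and that its costs-to-go $V_i^*(\mathcal E_i)$ are continuously differentiable. Differentiating the cost-to-go along an equilibrium trajectory gives
$$\nabla V_i^*\big(\mathbf F_i+\mathbf G_i\mu^*_{\mathcal S_i}\big)=-Q_i-\mu_i^{*T}R_i\mu_i^*\le -Q_i.\tag{6}$$

## V. System Identification

For each agent, write $f_i=\theta_i^T\sigma_{\theta i}+\epsilon_{\theta i}$, with a continuous basis $\sigma_{\theta i}$ and constant ideal weights $\theta_i$.

**Assumption 4.** Bounds $\|\theta_i\|_F\le\overline{\theta_i}$ and $\|\epsilon_{\theta i}\|\le\overline{\epsilon_{\theta i}}$ are known on the compact set of states under consideration.

**Assumption 5.** Recorded pairs $(x_i^k,u_i^k)$ and numerical derivatives $\dot{\bar x}_i^k$ are available such that $\|\dot{\bar x}_i^k-\dot x_i^k\|<\overline{d_i}$ and
$$\Sigma_i\triangleq\sum_k\sigma_{\theta i}^k(\sigma_{\theta i}^k)^T\succeq\underline{\sigma_{\theta i}}I,\qquad\underline{\sigma_{\theta i}}>0.$$

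In this section, the superscript $k$ denotes evaluation at the $k$th recorded pair. With $\tilde x_i\triangleq x_i-\hat x_i$ and a constant positive definite diagonal matrix $\Gamma_{\theta i}$, the identifier is
$$\dot{\hat x}_i=\hat\theta_i^T\sigma_{\theta i}+g_iu_i+k_i\tilde x_i,\tag{7}$$
$$\Gamma_{\theta i}^{-1}\dot{\hat\theta}_i=\sigma_{\theta i}\tilde x_i^T+k_{\theta i}\sum_k\sigma_{\theta i}^k\big(\dot{\bar x}_i^k-g_i^ku_i^k-\hat\theta_i^T\sigma_{\theta i}^k\big)^T.\tag{8}$$
The data error $d_{\theta i}\triangleq\sum_k\sigma_{\theta i}^k(\dot{\bar x}_i^k-\dot x_i^k+\epsilon_{\theta i}^k)^T$ satisfies
$$\|d_{\theta i}\|_F\le\overline{d_{\theta i}}\triangleq\sum_k\|\sigma_{\theta i}^k\|\big(\overline{d_i}+\|\epsilon_{\theta i}^k\|\big).$$
Replacing each agent's drift $f_j$ by $\hat\theta_j^T\sigma_{\theta j}$ in $F_i$ and $\mathbf F_i$ gives estimates $\hat F_i$ and $\hat{\mathbf F}_i$. Both are affine in $\hat\theta_{\mathcal S_i}$.

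## VI. Value function approximation

Write $V_i^*=W_i^T\sigma_i+\epsilon_i$, with a continuously differentiable basis $\sigma_i(\mathcal E_i)$ and constant ideal weights $W_i$.

**Assumption 6.** A bound $\|W_i\|\le\overline{W_i}$ is known, as are bounds on $\epsilon_i$ and $\nabla\epsilon_i$ on the compact set under consideration.

The critic and the actor keep estimates $\hat W_{ci}$ and $\hat W_{ai}$ of $W_i$. Let $\mathbf G_i^i$ be the block column of $\mathbf G_i$ that multiplies $\mu_i$, and let $G_{\sigma i}\triangleq(\nabla\sigma_i\mathbf G_i^i)^T$. The policies and the applied inputs are
$$\hat\mu_i(\mathcal E_i,\hat W_{ai})\triangleq-\tfrac12R_i^{-1}G_{\sigma i}\hat W_{ai},\tag{9}$$
$$u_{\mathcal S_i}=\mathscr L_{gi}^{-1}\big(\hat\mu_{\mathcal S_i}+\hat F_i\big).\tag{10}$$
The formulas (10) for different $i$ agree, because the rows of (4) indexed by $\mathcal S_j$ involve only $u_{\mathcal S_j}$. The policy error at the ideal weights is denoted by $\epsilon_{\mu i}\triangleq\hat\mu_i(\cdot,W_i)-\mu_i^*$.

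## VII. Learning via BE extrapolation

The regressor and the BE are
$$\omega_i\triangleq\nabla\sigma_i\big(\hat{\mathbf F}_i+\mathbf G_i\hat\mu_{\mathcal S_i}\big),\qquad \hat\delta_i\triangleq\omega_i^T\hat W_{ci}+\hat\mu_i^TR_i\hat\mu_i+Q_i.\tag{11}$$
With the least-squares gain $\Gamma_i$, let
$$\rho_i\triangleq1+\nu_i\omega_i^T\Gamma_i\omega_i,\quad \psi_i\triangleq\frac{\omega_i}{\rho_i},\quad \Pi_i\triangleq G_{\sigma i}^TR_i^{-1}G_{\sigma i},\quad \phi_i\triangleq\tfrac14\Pi_i\hat W_{ai}.$$
Agent $i$ evaluates these functions, using the current estimates, at its current state and at fixed points $\mathcal E_i^1,\dots,\mathcal E_i^{M_i}$. For any such function $y_i$, write
$$\langle y_i\rangle\triangleq\eta_{c1i}\,y_i(\mathcal E_i)+\frac{\eta_{c2i}}{M_i}\sum_{k=1}^{M_i}y_i(\mathcal E_i^k).$$
The total weight in this sum is $\eta_{ci}\triangleq\eta_{c1i}+\eta_{c2i}$. With $J_i\triangleq\langle\phi_i\psi_i^T\rangle$, the update laws of [1] read
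$$\dot{\hat W}_{ci}=-\Gamma_i\langle\psi_i\hat\delta_i\rangle,\tag{12}$$
$$\dot\Gamma_i=\varsigma_i\big(\beta_i\Gamma_i-\eta_{c1i}\Gamma_i\psi_i\psi_i^T\Gamma_i\big),\tag{13}$$
$$\dot{\hat W}_{ai}=-\eta_{a1i}(\hat W_{ai}-\hat W_{ci})-\eta_{a2i}\hat W_{ai}+J_i\hat W_{ci}.\tag{14}$$
Here $\varsigma_i$ is the indicator of $\|\Gamma_i\|\le\overline\Gamma_i$, and $\Gamma_i(t_0)$ is symmetric positive definite with norm at most $\overline\Gamma_i$.

Since (13) is discontinuous, $\varsigma_i$ is allowed any value in $[0,1]$ when $\|\Gamma_i\|=\overline\Gamma_i$. This only enlarges the set of absolutely continuous solutions. It also ensures that solutions exist and can be continued as long as they remain in a compact set on which each $\Gamma_i$ is positive definite [12, Section 7].

**Assumption 7.** There are constants $\underline{\rho_i}>0$ such that, along the solution,
$$\frac1{M_i}\sum_{k=1}^{M_i}(\psi_i\omega_i^T)(\mathcal E_i^k)\succeq\underline{\rho_i}I.$$

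## VIII. Stability analysis

Fix an agent $p$, and let $\mathcal S\triangleq\mathcal S_p$ and $s\triangleq|\mathcal S|$. The agents in $\mathcal S$ and the leader form a closed system. From here on, $i$ and $j$ range over $\mathcal S$. Let $\tilde W_{ci}\triangleq W_i-\hat W_{ci}$, $\tilde W_{ai}\triangleq W_i-\hat W_{ai}$, and $\tilde\theta_i\triangleq\theta_i-\hat\theta_i$.

### A. The error system

Since $\hat\mu_i^TR_i\hat\mu_i=\phi_i^T\hat W_{ai}$, the BE is
$$\hat\delta_i=\ell_i-\omega_i^T\tilde W_{ci}-\phi_i^T\tilde W_{ai},\qquad \ell_i\triangleq(\omega_i+\phi_i)^TW_i+Q_i.\tag{15}$$
Hence (12), (14), (7), and (8) become
$$\begin{aligned}
\Gamma_i^{-1}\dot{\tilde W}_{ci}&=\big[-J_i^T\tilde W_{ai}\big]-\langle\psi_i\omega_i^T\rangle\tilde W_{ci}+\langle\psi_i\ell_i\rangle,\\
\dot{\tilde W}_{ai}&=\big[J_i\tilde W_{ci}\big]-(\eta_{a1i}+\eta_{a2i})\tilde W_{ai}+\eta_{a1i}\tilde W_{ci}+\eta_{a2i}W_i-J_iW_i,\\
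\dot{\tilde x}_i&=\big[\tilde\theta_i^T\sigma_{\theta i}\big]-k_i\tilde x_i+\epsilon_{\theta i},\\
\Gamma_{\theta i}^{-1}\dot{\tilde\theta}_i&=\big[-\sigma_{\theta i}\tilde x_i^T\big]-k_{\theta i}\Sigma_i\tilde\theta_i-k_{\theta i}d_{\theta i}.
\end{aligned}\tag{16}$$
The bracketed terms form two skew-symmetric pairs. In each row, the bracket is followed by a damping term and then by an input.

For the plant, (4)–(6) and (10) give
$$\frac{d}{dt}\sum_iV_i^*\le-\sum_iQ_i+h,\qquad h\triangleq\sum_i\nabla V_i^*\mathbf G_i\big(\hat\mu_{\mathcal S_i}+\hat F_i-F_i-\mu^*_{\mathcal S_i}\big).\tag{17}$$
At a fixed state, $\hat\mu_i$, $\hat F_i$, $\omega_i$, and $\phi_i$ are jointly affine in the actor and identifier weights. So are $\ell_i$ and $h$:
$$\begin{aligned}\ell_i&=\Delta_i+\sum_j\big(\ell_{ij}^a\tilde W_{aj}+\ell_{ij}^\theta\operatorname{vec}\tilde\theta_j\big),\\ h&=h_0+\sum_j\big(h_j^a\tilde W_{aj}+h_j^\theta\operatorname{vec}\tilde\theta_j\big).\end{aligned}\tag{18}$$
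These identities define their coefficients uniquely as continuous functions of the plant and leader states. The coefficients $\ell_{ij}^a$ and $\ell_{ij}^\theta$ vanish for $j\notin\mathcal S_i$.

### B. Lyapunov function and gain conditions

Let $Z$ stack $e_i$, $\tilde W_{ci}$, $\tilde W_{ai}$, $\tilde x_i$, and $\operatorname{vec}\tilde\theta_i$ over $\mathcal S$. Define $V\triangleq\sum_iV_i^*+U$, where
$$U\triangleq\frac12\sum_i\Big(\tilde W_{ci}^T\Gamma_i^{-1}\tilde W_{ci}+\|\tilde W_{ai}\|^2+\|\tilde x_i\|^2+\operatorname{tr}\big(\tilde\theta_i^T\Gamma_{\theta i}^{-1}\tilde\theta_i\big)\Big).\tag{19}$$

Fix radii $0<r<r'$. The notation $\overline{\|y\|}$ stands for a bound on $\|y\|$ that is valid whenever $\|Z\|\le r$. For quantities that occur inside $\langle\cdot\rangle$, the bound also covers the extrapolation points. Such bounds exist by continuity, Assumption 1, and $\|\psi_i\|\le\|\omega_i\|$. Assumptions 4 and 6 refer to the same states.

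For each type $\alpha$ of learning error, a size $z_{\alpha i}$, a damping constant $\kappa_{\alpha i}$, and a forcing constant $b_{\alpha i}$ are defined as follows.

| $\alpha$ | $z_{\alpha i}$ | $\kappa_{\alpha i}$ | $b_{\alpha i}$ |
|---|---|---|---|
| $c$ | $\Vert\tilde W_{ci}\Vert$ | $\eta_{c2i}\underline{\rho_i}/5$ | $\eta_{ci}\overline{\Vert\psi_i\Delta_i\Vert}$ |
| $a$ | $\Vert\tilde W_{ai}\Vert$ | $(\eta_{a1i}+\eta_{a2i})/3$ | $\overline{\Vert h_i^a\Vert}+\eta_{a2i}\overline{W_i}+\frac14\eta_{ci}\overline{\Vert(\psi_i^TW_i)\Pi_iW_i\Vert}$ |
| $x$ | $\Vert\tilde x_i\Vert$ | $k_i/2$ | $\overline{\epsilon_{\theta i}}$ |
| $\theta$ | $\Vert\tilde\theta_i\Vert_F$ | $k_{\theta i}\underline{\sigma_{\theta i}}/3$ | $\overline{\Vert h_i^\theta\Vert}+k_{\theta i}\overline{d_{\theta i}}$ |

The dissipation and the residual are
$$D\triangleq\sum_{\alpha,i}\kappa_{\alpha i}z_{\alpha i}^2,\qquad \iota\triangleq\overline{\|h_0\|}+\sum_{\alpha,i}\frac{b_{\alpha i}^2}{4\kappa_{\alpha i}}.\tag{20}$$

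**Lemma 1.** *Let Assumptions 1–3 hold. As long as $\|Z\|$ has not exceeded $r'$, each $\Gamma_i$ stays in a fixed compact set of positive definite matrices, and*
$$\underline v(\|Z\|)\le V\le\overline v(\|Z\|),\qquad 2v(\|Z\|)\le\sum_iQ_i+D\tag{21}$$
*for some class $\mathcal K$ functions $\underline v\le\overline v$ and $v$ on $[0,r']$.*

*Proof.* The matrix $\Gamma_i$ is constant while its norm exceeds $\overline\Gamma_i$, so $\|\Gamma_i\|\le\overline\Gamma_i$ at all times. By (13),
$$\tfrac{d}{dt}\Gamma_i^{-1}=\varsigma_i\big(\eta_{c1i}\psi_i\psi_i^T-\beta_i\Gamma_i^{-1}\big)\preceq\eta_{c1i}\psi_i\psi_i^T.\tag{22}$$
For a unit vector $y$, the equality shows that $y^T\Gamma_i^{-1}y$ cannot increase while it exceeds $\eta_{c1i}\beta_i^{-1}\sup_{\|Z\|\le r'}\|\omega_i\|^2$. This proves the first claim.

If $e_i\ne0$, the running cost of agent $i$ is initially positive, so $V_i^*>0$. Suppose instead that $e_{\mathcal S}=0$ and that $x_0$ lies on the leader's orbit. By Assumption 2 and induction along paths from the leader, the inputs $u_i=g_i^+(x_i)\big(f_0(x_0)-f_i(x_i)\big)$ generate the desired motion. By (3), they give $\mu_{\mathcal S}=0$. By admissibility this motion is the equilibrium trajectory, so every $V_i^*$ vanishes there.

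Now minimize and maximize $V$ over $x_0$ in the closure of the orbit and over the compact sets containing the $\Gamma_i$. The results are continuous positive definite functions of $Z$, and so is $\sum_iQ_i+D$. On a closed ball, any such function lies between two class $\mathcal K$ functions of $\|Z\|$ [10, Lemma 4.3]. ∎

Let $\underline v\le\overline v$ and $v$ be any functions with the property in Lemma 1, and put $r_0\triangleq\overline v^{-1}(\underline v(r))$. The coupling constants are
$$A_{ij}\triangleq\eta_{ci}\overline{\|\psi_i\ell_{ij}^a\|},\qquad B_{ij}\triangleq\eta_{ci}\overline{\|\psi_i\ell_{ij}^\theta\|},\qquad C_i\triangleq\tfrac14\eta_{ci}\overline{W_i}\;\overline{\|\psi_i\|}\;\overline{\|\Pi_i\|}.$$
The gain conditions require, for all $i\in\mathcal S$, that
$$\sum_j\frac{sB_{ij}^2}{4\kappa_{\theta j}}\le\kappa_{ci},\tag{23}$$
$$\sum_j\frac{sA_{ji}^2}{4\kappa_{cj}}+\frac{\eta_{a1i}^2}{4\kappa_{ci}}+C_i\le\kappa_{ai},\tag{24}$$
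$$\iota<2v(r_0).\tag{25}$$

### C. Main result

**Theorem 1.** *In the setting of Section IV, let Assumptions 1–7 and conditions (23)–(25) hold. Then every maximal solution of the closed loop (1), (7)–(14) on $\mathcal S_p$ with $\|Z(t_0)\|\le r_0$ exists for all $t\ge t_0$, satisfies $\|Z(t)\|\le r$, and obeys*
$$\limsup_{t\to\infty}\|Z(t)\|\le\varrho\triangleq\underline v^{-1}\Big(\overline v\big(v^{-1}(\iota/2)\big)\Big).\tag{26}$$
*Moreover, for each $i\in\mathcal S_p$ and each compact set $K$ of values of $\mathcal E_i$,*
$$\limsup_{t\to\infty}\,\sup_K\big\|\hat\mu_i(\cdot,\hat W_{ai}(t))-\mu_i^*\big\|\le\sup_K\Big(\tfrac{\varrho}{2}\|R_i^{-1}G_{\sigma i}\|+\|\epsilon_{\mu i}\|\Big).\tag{27}$$
*In particular, if the hypotheses hold for every $p$, then all the errors $e_i$ are ultimately bounded and all the policies converge to a neighborhood of the feedback-Nash policies.*

*Proof.* Let $\dot V$ denote the upper right derivative along the solution. All variables except the $\Gamma_i$ are continuously differentiable in time, and the upper bound in (22) is continuous. The estimates below therefore hold at every instant at which $\|Z\|\le r$.

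Take the inner products of the rows of (16) with $\tilde W_{ci}$, $\tilde W_{ai}$, $\tilde x_i$, and $\tilde\theta_i$, and add them. The bracketed terms cancel.

By (22), the variation of $\Gamma_i^{-1}$ contributes at most $\frac12\eta_{c1i}(\psi_i^T\tilde W_{ci})^2$. The critic's damping absorbs this contribution, because $\rho_i\ge1$ and Assumption 7 give
$$\tilde W_{ci}^T\langle\psi_i\omega_i^T\rangle\tilde W_{ci}\ge\eta_{c1i}(\psi_i^T\tilde W_{ci})^2+5\kappa_{ci}z_{ci}^2.$$
The inputs are bounded using (18) and $J_iW_i=\frac14\langle(\psi_i^TW_i)\Pi_i\rangle(W_i-\tilde W_{ai})$. Adding (17) then yields
$$\begin{aligned}\dot V\le{}&-\sum_i\big(Q_i+5\kappa_{ci}z_{ci}^2+3\kappa_{ai}z_{ai}^2+2\kappa_{xi}z_{xi}^2+3\kappa_{\theta i}z_{\theta i}^2\big)\\&+\mathcal C+\sum_{\alpha,i}b_{\alpha i}z_{\alpha i}+\overline{\|h_0\|},\end{aligned}\tag{28}$$
where
$$\mathcal C\triangleq\sum_i\big(\eta_{a1i}z_{ci}z_{ai}+C_iz_{ai}^2\big)+\sum_{i,j}z_{ci}\big(A_{ij}z_{aj}+B_{ij}z_{\theta j}\big).$$
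Young's inequality gives
$$\begin{aligned}
\eta_{a1i}z_{ci}z_{ai}&\le\kappa_{ci}z_{ci}^2+\frac{\eta_{a1i}^2}{4\kappa_{ci}}z_{ai}^2,\\
A_{ij}z_{ci}z_{aj}&\le\frac{\kappa_{ci}}{s}z_{ci}^2+\frac{sA_{ij}^2}{4\kappa_{ci}}z_{aj}^2,\\
B_{ij}z_{ci}z_{\theta j}&\le\frac{\kappa_{\theta j}}{s}z_{\theta j}^2+\frac{sB_{ij}^2}{4\kappa_{\theta j}}z_{ci}^2.
\end{aligned}$$
By (23) and (24), $\mathcal C\le\sum_i(3\kappa_{ci}z_{ci}^2+\kappa_{ai}z_{ai}^2+\kappa_{\theta i}z_{\theta i}^2)$. The terms of (28) that are quadratic in the $z_{\alpha i}$ thus total at most $-2D$. Since $bz\le\kappa z^2+b^2/(4\kappa)$,
$$\dot V\le-\sum_iQ_i-D+\iota.\tag{29}$$

Consider the solution until $\|Z\|$ first reaches $r'$, so that (21) applies. Take any level $\gamma$ with $\overline v(v^{-1}(\iota/2))<\gamma\le\underline v(r)$. Such levels exist by (25). Whenever $\gamma\le V\le\underline v(r)$, (21) gives $\overline v^{-1}(\gamma)\le\|Z\|\le r$, and hence
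$$\dot V\le\iota-2v\big(\overline v^{-1}(\gamma)\big)<0.\tag{30}$$
Initially $V\le\overline v(r_0)=\underline v(r)$, and by (30) $V$ cannot cross this level. So $\|Z\|\le r$ throughout, and $r'$ is never reached. By Lemma 1 and Assumption 1, the solution stays in a compact set and exists for all $t\ge t_0$.

The bound in (30) is a negative constant, so $V$ enters $[0,\gamma]$ in finite time and remains there. Letting $\gamma$ decrease to $\overline v(v^{-1}(\iota/2))$ proves (26). Finally, (27) follows from $\hat\mu_i-\mu_i^*=\frac12R_i^{-1}G_{\sigma i}\tilde W_{ai}+\epsilon_{\mu i}$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, there is $\lambda>0$ such that*
$$U(t)\le e^{-\lambda(t-t_0)}U(t_0)+\iota'/\lambda,$$
*where $\iota'$ is obtained from $\iota$ by setting $h_0$, $h_i^a$, and $h_i^\theta$ to zero.*

*Proof.* If (17) is not added, the derivation of (29) gives $\dot U\le-D+\iota'$. By Lemma 1, $D\ge\lambda U$ for some constant $\lambda>0$. ∎

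**Remark 1 (recovery of [1, Theorem 2]).** The controller, the update laws, and Assumptions 1–7 are those of [1]. The restriction $\|Z(t_0)\|\le r_0$ is imposed in the proof given there. The convention that the bounds cover the extrapolation points is tacit in [1] (cf. [7, Assumption 4]).

Six coefficients in the gain conditions of [1] are described there only as bounded functions of the state. They are read here, independently of the notation in [2], as the coefficients of the corresponding products in $\dot V$:
$$\overline{\|A_{ij}^{1ac}\|}=2\,\overline{\|\psi_i\ell_{ij}^a\|},\qquad \overline{\|A_{ij}^{1a\theta}\|}\;\overline{\|B_{ij}^{1a\theta}\|}=\overline{\|\psi_i\ell_{ij}^\theta\|},$$
$$\overline{\|A_i^{a1}\|}=2\,\overline{\|h_i^a\|},\qquad \overline{\|A_i^\theta\|}\;\overline{\|B_i^\theta\|}=\overline{\|h_i^\theta\|}.$$
Any larger values are also covered, since an overline denotes an arbitrary upper bound.

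With this reading, (23) and (24) are [1, (41) and (42)] with equality allowed. The first two sums in the residual $\iota_p$ of [1] bound $|h_0|$. Its other four sums are the terms $b_{\alpha i}^2/(4\kappa_{\alpha i})$, up to the misprint discussed next. The comparison functions of [1] satisfy (21), and [1, (43)] reads $\iota_p<v(r_0)$, which implies (25). The ultimate bound of [1] is (26) with $\iota_p$ in place of $\iota/2$.

The misprint is in the term $b_{\theta i}^2/(4\kappa_{\theta i})=3b_{\theta i}^2/(4k_{\theta i}\underline{\sigma_{\theta i}})$, which appears in [1] without $k_{\theta i}$ in the denominator. The factor is present in [7, (22)]. If every $k_{\theta i}\ge\frac12$, the printed $\iota_p$ is still at least $\iota/2$, so Theorem 1 gives the printed result unchanged. For smaller gains, the factor has to be restored or absorbed into the unspecified $A_i^\theta$. To see why, list each recorded point $q$ times and divide $k_{\theta i}$ by $q$. The closed loop is unchanged, yet the printed term tends to zero as $q\to\infty$, however inaccurate the data are.

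**Remark 2 (role of optimality).** The proof uses only that $V_i^*$ is the cost of an admissible tuple of policies. The Nash property serves to relate the residuals to the approximation errors. It gives the usual stationarity condition $\mu_i^*=-\frac12R_i^{-1}(\nabla V_i^*\mathbf G_i^i)^T$ [13], and hence $\epsilon_{\mu i}=\frac12R_i^{-1}(\nabla\epsilon_i\mathbf G_i^i)^T$. Together with (6), this shows that $\epsilon_{\mu i}$, $\Delta_i$, and $h_0$ vanish when the approximations are exact.

**Remark 3 (definiteness).** Lemma 1 concerns the sum $\sum_iV_i^*$. An individual $V_i^*$ need not be positive definite in $e_{\mathcal S_i}$, although this is asserted in [1]. For single integrators on the chain $0\to1\to2$, one has $\dot e_2=\mu_2$. Thus $V_2^*=0$ whenever $e_2=0$, regardless of $e_1$.

## IX. Concluding Remarks

The local ultimate boundedness theorem of [1] is proved from one identity for the BE and one energy estimate. In the two-regressor form, the actor and the critic are coupled in the same skew-symmetric way as the state observer and the parameter estimator, so all four are handled in a single step. The restrictions of the original result remain. Assumption 7 is a condition along the solution, and the gain conditions involve the unknown value functions.
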